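# Online Reinforcement Learning with Roughly Fitted Action Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Online fitted Q-learning relies on a given exploration policy and on an approximator that fits values. We show how to do without both. Suppose that a linear decoder with $k$ bounded parameters can match the action gaps $Q^*-V^*$ to within a known factor $\kappa$. The discounted MDP is finite and has costs in $[0,1]$, but its transitions and state values are arbitrary. Then an agent following a single trajectory can achieve regret $O(\kappa)^{k/2}\sqrt{T/(1-\gamma)}$ in $T$ steps, up to logarithms. The same holds for Lipschitz convex models of the gaps. For large $k$ and $T$ and $\gamma\ge 1/2$, a factor $(2\kappa)^{\Omega(k)}$ is necessary for linear decoders, and for convex models the exponent $k/2$ is exact. A known additive error $\epsilon\le1$ costs arbitrarily close to $\epsilon$ per step, which is optimal.

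## 1 INTRODUCTION

Background on averagers, and on their use online, can be found in (Gordon, 1995a, Gordon, 1995b).

Consider a discounted MDP $M$ and a linear decoder $M_A^d$ which turns $k$ feature values $\theta$ into a Q function $q_\theta(x,a)=\phi(x,a)\cdot\theta$. The algorithm of (Gordon, 1995b) learns $\theta$ online, and converges if the decoder averages and the exploration policy is fixed. Its limit, though, depends on an encode stage which is determined by that policy and by the unknown dynamics. The limit can be poor even when the decoder represents $Q^*$ exactly. A recent extension (Wang, 2026) still takes the behavior policy as given.

We would like an agent which explores for itself, and whose guarantee depends only on what the decoder can express. The published $\sqrt T$ regret bounds for stochastic MDPs ask for more than this. Examples are state aggregation (Dong *et al.*, 2019) and closure under backups (Zanette *et al.*, 2020). If we assume only that $Q^*$ is exactly linear, deterministic problems are easy (Wen and Van Roy, 2017), but stochastic ones need $2^{\Omega(k)}$ samples (Weisz *et al.*, 2021, Wang *et al.*, 2021). The upper bound of (Weisz *et al.*, 2021) uses a simulator and is exponential in the horizon. Online, a bandit search over a grid of parameters gives regret of order $T^{(k+1)/(k+2)}$.

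Even linearity of $Q^*$ is a lot to ask. An agent has no need to know the value of a state, and it needs only a rough idea of how much worse one action is than another. We will therefore assume only that the decoder can get these differences right to within a constant factor. For example, we might have

$$Q^*(x,a)=\sigma_x\big(\phi(x,a)\cdot\theta^*\big)$$

where every state $x$ has its own unknown increasing function $\sigma_x$, with slopes between $1$ and $\kappa$. In such a problem no $q_\theta$ need come close to satisfying the Bellman equation, and two states with the same features can have unrelated values.

We will show that this assumption is enough for $\sqrt T$ regret, with the optimal dependence on the discount up to logarithms. We know of no published $\sqrt T$ bound under such an assumption. Section 2 states the result, section 3 proves it, and section 4 gives lower bounds.

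## 2 GAP-BASED APPROXIMATORS

It is convenient to begin with episodes. Let $M$ be a finite MDP with a terminal state and one-step costs in $[0,B]$. Suppose that, from every state and under every policy, the expected total cost is at most $B$ and the expected number of steps is at most $H$. The starting state of each episode may depend on the past in any way.

The *gap* of action $a$ at state $x$ is $g^*(x,a)=Q^*(x,a)-V^*(x)\in[0,B]$. For an episode $x_1,a_1,c_1,\dots,x_L,a_L,c_L$, write

$$C=\sum_t c_t\qquad R=\sum_t g^*(x_t,a_t)$$

The quantity $R-C+V^*(x_1)$ is the sum of the bounded martingale differences $Q^*(x_t,a_t)-c_t-V^*(x_{t+1})$. Since $E(L)<\infty$, every policy satisfies

$$E(R)=E(C)-V^*(x_1)\tag{1}$$

The *regret* of a run is the sum of the gaps of all the actions taken.

A *gap model* is a known family of functions $g_\theta(x,a)$, for $\theta\in\mathbb R^k$, with three properties:

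- Each $g_\theta(x,a)$ is convex in $\theta$.
- For all $\theta$ and $x$, $\min_a g_\theta(x,a)=0$. We call a minimizing action *greedy* for $\theta$.
- Each $g_\theta(x,a)$ is 2-Lipschitz in $\theta$, in max norm, on the cube $K_0=[-2W,2W]^k$. Here $W\ge B$ is a given bound.

Every linear max-norm nonexpansive decoder, monotone or not, gives the gap model

$$g_\theta(x,a)=q_\theta(x,a)-\min_{a'}q_\theta(x,a')$$

Our only assumption relating the model to $M$ is that, for some $\theta^*$ with $\|\theta^*\|_\infty\le W$,

$$g_{\theta^*}(x,a)-\epsilon\;\le\; g^*(x,a)\;\le\;\kappa\, g_{\theta^*}(x,a)+\epsilon\qquad\text{for all }x,a\tag{2}$$

The same $\theta^*$ must serve at every step. The agent knows $\kappa\ge1$, $\epsilon\ge0$, $W$, $B$, $H$, and the length of the run. The example in the introduction satisfies (2) with $\epsilon=0$. A decoder with $\|q_{\theta^*}-Q^*\|_\infty\le\epsilon/2$ satisfies it with $\kappa=1$.

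**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Assume (2), and let $\eta,\delta\in(0,1/2]$.*

*(a) If $\epsilon H\le B$, then with probability at least $1-\delta$ the regret of the algorithm of section 3 over $n$ episodes is at most*

$$(1+4\eta)\,\epsilon Hn+\Big(\frac{C_0\kappa}{\eta}\Big)^{k/2}B\sqrt n\;\ln^{5/2}\frac{\kappa nHW}{\eta\delta B}$$

*(b) Let $M$ instead have discount $\gamma$ and costs in $[0,1]$. If $\epsilon\le1$ and $T,W\ge1/(1-\gamma)$, then with probability at least $1-2\delta$ the regret over $T$ steps of a single trajectory is at most*

$$(1+4\eta)\,\epsilon T+\Big(\frac{C_0\kappa}{\eta}\Big)^{k/2}\sqrt{\frac{T}{1-\gamma}}\;\ln^{3}\frac{\kappa TW}{\eta\delta}$$

Neither bound depends on the number of states or actions. When $\epsilon=0$, the episode length enters (a) only through the logarithm. Part (b) needs no resets and no mixing assumption. The algorithm's time and memory are exponential in $k$.

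## 3 LEARNING BY OVERSHOOTING

We will first describe an algorithm for an agent which is told its regret after each episode. Then we will remove this help.

The agent keeps a convex body $K$ containing $\theta^*$. It acts greedily for parameters which overshoot the points of $K$, and it examines the resulting trajectories at a few *probes* deep inside $K$. The following lemma supplies both sets of points.

**Lemma 1.** *Let $K\subset\mathbb R^k$ be a convex body, and let $0<\tau\le1/2$. There are probes $b_1,\dots,b_P$ in the interior of $K$ and points $m_1,\dots,m_J\in\mathbb R^k$, with $P\le5^k$ and $J\le(17/\tau)^k$, such that:*

*(i) every $\theta\in K$ equals $(1-\tau)m_j+\tau\sum_iw_ib_i$ for some $j$ and some probability vector $w$;*

*(ii) every hyperplane through a probe has at least a fraction $4^{-k}/2$ of the volume of $K$ on each side.*

*Proof.* By Fubini's theorem,

$$\int\mathrm{vol}\big(K\cap(2z-K)\big)\,dz=2^{-k}\,\mathrm{vol}(K)^2$$

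and the integrand vanishes outside $K$. So, as in (Stein, 1956), there is a $z$ for which the symmetric body $S=(K-z)\cap(z-K)$ has volume at least $2^{-k}\mathrm{vol}(K)$.

Given a compact set $X$ and $r>0$, take a maximal collection of points $u\in X$ such that the sets $u+(r/2)S$ have disjoint interiors. The sets $u+rS$ cover $X$, and there are at most $\mathrm{vol}(X+(r/2)S)/\mathrm{vol}((r/2)S)$ of them.

With $X=S$ and $r=1/2$ we get at most $5^k$ points $s_i\in S$. The maximum of a linear function over $S$ is at most its maximum over the $s_i$ plus half its maximum over $S$. Hence the convex hull of the $s_i$ contains $S/2$. Put $b_i=z+s_i/2$, so that the hull of the probes contains $z+S/4$. The set $b_i+S/2$ lies in $K$, is symmetric about $b_i$, and has volume at least $4^{-k}\mathrm{vol}(K)$. This proves (ii).

With $X=K$ and $r=\tau/4$ we get points $u_j$. Since $S\subset K-z$, there are at most $(1+\tau/8)^k(16/\tau)^k\le(17/\tau)^k$ of them. Put $m_j=(u_j-\tau z)/(1-\tau)$. Each $\theta\in K$ can be written as $u_j+\tau s=(1-\tau)m_j+\tau(z+s)$ with $s\in S/4$. This proves (i). ∎

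From now on $\tau=\eta/\kappa$. Each episode gives the agent a convex function

$$G(\theta)=\sum_tg_\theta(x_t,a_t)$$

Let $j^*$ and $w$ represent $\theta^*$ as in (i). If an action is greedy for $m_{j^*}$, then by convexity it has $g_{\theta^*}\le\tau\sum_iw_ig_{b_i}$. So, by (2), every episode which is greedy for $m_{j^*}$ satisfies

$$R\le\eta\sum_iw_iG(b_i)+\epsilon L\tag{3}$$

Suppose for the moment that $\epsilon=0$ and that the agent is told $R$. Every episode has $G(\theta^*)\le R$. If some probe has $G(b_i)>R$, then a subgradient of $G$ at $b_i$ lets us discard a fixed fraction of $K$. By (3), this happens whenever $m_{j^*}$ incurs any regret at all. So the agent can try the $m_j$ in turn, abandoning any which incurs regret without producing a cut.

The real agent sees only $C$, which is on average $R+V^*(x_1)$. The second term is arbitrary, and it changes from one episode to the next. However, (1) and (3) show that some fixed mixture of pairs $(j,i)$ keeps the expectation of $C-\eta G(b_i)$ at most $V^*(x_1)+\epsilon H$, whatever the starting state. We will have a bandit algorithm compete with this mixture. The unknown values will then cancel, leaving an upper bound on regret which the agent can compute. Since each cut uses a single probe, the bandit algorithm must compete separately on the episodes assigned to each probe.

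**The algorithm.** Define

$$N=\Big(\frac{85\kappa}{\eta}\Big)^k\qquad \ell=\Big\lceil\log_2\frac{6nN^2HW}{B\delta}\Big\rceil\qquad\Lambda=9B\ell$$

$$\xi=\sqrt{\frac{\ell}{Nn}}\qquad\beta=15\Lambda\sqrt{Nn\ell}\qquad\epsilon'=\epsilon+\frac{B}{nH}$$

Start with $K=K_0$ and proceed in epochs. At the beginning of an epoch, apply Lemma 1 to $K$, which gives at most $N$ pairs $\alpha=(j,i)$. Unless we say otherwise, sums over episodes run over the current epoch so far.

A *rule* $r=(i,\alpha')$ changes a distribution $p$ on pairs into a distribution $p^r$, by moving all the mass of the pairs with probe $i$ onto the pair $\alpha'$. In episode $e$, do the following.

1. Give each rule a weight $\omega_r$ proportional to $\exp(-\xi\sum_{e'<e}p^r_{e'}\cdot\hat y_{e'})$, with $\sum_r\omega_r=1$. Find a distribution with $p_e=\sum_r\omega_rp_e^r$. One exists, since this is the stationarity equation of a finite Markov chain.

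2. Draw $\alpha_e=(j,i)$ from $p_e$, and act greedily for $m_j$ until the episode ends.

3. Say that the episode *overflows* if $G_e(b)>\Lambda$ for some probe $b$. Put $D_e=\Lambda$ if it overflows, and $D_e=\eta G_e(b_i)$ otherwise. Set
$$y_e=\frac{\Lambda+\min(C_e,\Lambda)-D_e}{2\Lambda}\in[0,1]\qquad\hat y_e(\alpha)=\frac{y_e\,\mathbf 1\{\alpha=\alpha_e\}}{p_e(\alpha)+\xi}$$

4. If the episode overflowed at probe $b$, cut at $b$ with $G_e$. Otherwise, let $F_i$ be the sum of the functions $G$ over this epoch's episodes which drew probe $i$. Let $n_i$ be the number of these episodes, and let $T_i$ be their total length. Cut at $b_i$ with $F_i$ if
$$(1-\eta)F_i(b_i)>\epsilon'(Hn_i+T_i)+\beta\tag{4}$$

To *cut* at $b$ with a convex function means to take a subgradient $s$ of the function at $b$, replace $K$ by $\{\theta\in K:s\cdot(\theta-b)\le0\}$, and begin a new epoch.

**Tail bounds.** Since $\epsilon'H\le2B$, each of $C$ and $R+\epsilon'L$ is a sum of one-step terms in $[0,3B]$. By (1), the expected remainder of either sum from any state is at most $3B$. Call either sum $X$. When its running total first exceeds a given level, it overshoots by at most $3B$, and by Markov's inequality it then gains more than $6B$ with probability at most $1/2$. Therefore $\Pr(X>9Bs)\le2^{-s}$ for all integers $s\ge0$. For every starting state and policy, it follows that

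$$\Pr(X>\Lambda)\le2^{-\ell}\qquad E(X-\Lambda)_+\le18B\,2^{-\ell}\le\Lambda/n\tag{5}$$

So, except with probability $2n2^{-\ell}$, all $n$ episodes satisfy

$$C_e\le\Lambda\qquad R_e+\epsilon'L_e\le\Lambda\tag{6}$$

If $N\ell>n$, then (6) bounds the regret by $n\Lambda\le\beta$, which is less than the bound (13) below. We may therefore assume that $N\ell\le n$.

**Martingale bounds.** Condition on everything up to and including the starting state of episode $e$. Let $V_e$ be the optimal value of that state, and put $U_e=V_e+\Lambda+\epsilon'H$. Let $\bar y_e(\alpha)$ be the expectation of $y_e$ if $\alpha$ is drawn. For a fixed probe $i$, let $\iota_e$ indicate that $i$ is drawn, and let $\pi_e$ be the probability of this event.

Take any $u_e\in[0,1]$ determined before the draw. The inequality $x/(1+x)\le\ln(1+x)$, applied with $x=\xi u_ey_e/p_e(\alpha)$ when $\alpha$ is drawn, gives

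$$E\exp\big(\xi u_e\hat y_e(\alpha)\big)\le1+\xi u_e\bar y_e(\alpha)$$

So $\exp\big(\xi\sum_e u_e(\hat y_e(\alpha)-\bar y_e(\alpha))\big)$ is a nonnegative supermartingale. Except with probability $\exp(-\ell)$, we therefore have throughout the epoch

$$\sum_eu_e\hat y_e(\alpha)\le\sum_eu_e\bar y_e(\alpha)+\ell/\xi\tag{7}$$

We will use (7) for every $\alpha$, with $u_e=1$ and with $u_e=\pi_e$ for each probe.

Next consider

$$X_e=\pi_eU_e+\iota_e\big(\min(R_e,\Lambda)-\min(C_e,\Lambda)+V_e-U_e\big)$$

By (1) and (5), its conditional mean is at most $\Lambda/n$. It lies in the interval $[\pi_eU_e-3\Lambda,\;\pi_eU_e]$. By the maximal form of the Azuma–Hoeffding inequality, except with probability $\exp(-\ell)$, we have throughout the epoch

$$\sum_eX_e\le\Lambda+3\Lambda\sqrt{n\ell}\tag{8}$$

Finally, apply the same inequality to $\min(\epsilon'L_e,\Lambda)$ over the whole run. Outside one more event of probability $\exp(-\ell)$, (6) then gives

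$$\epsilon'\sum_{e=1}^nL_e\le\epsilon'Hn+\Lambda\sqrt{n\ell}\tag{9}$$

There are at most $n$ epochs, so the total probability of failure is at most

$$\big(2n+n(N+PN+P)+1\big)2^{-\ell}\le6nN^22^{-\ell}\le\delta$$

None of these estimates assumes that $\theta^*\in K$. From here on we assume (6)–(9).

**Lemma 2.** *Suppose that $\theta^*\in K$ and that no episode of the current epoch has overflowed. Let $R^{(i)}$ be the total regret of the epoch's episodes so far which drew probe $i$. Then*

$$R^{(i)}\le\eta F_i(b_i)+\epsilon'Hn_i+\beta\tag{10}$$

*Proof.* Step 1 runs exponential weights on at most $N^2$ rules, with nonnegative losses $z_{er}=p^r_e(\alpha_e)\hat y_e(\alpha_e)$. The standard bound for this method says that, for every rule $r'$,

$$\sum_e\Big(\sum_r\omega_{er}z_{er}-z_{er'}\Big)\le\frac{\ln N^2}{\xi}+\frac\xi2\sum_e\sum_r\omega_{er}z_{er}^2$$

By the fixed-point equation in step 1,

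$$\sum_r\omega_{er}z_{er}=p_e(\alpha_e)\hat y_e(\alpha_e)=y_e-\xi\hat y_e(\alpha_e)$$

$$\sum_r\omega_{er}z^2_{er}\le p_e(\alpha_e)\hat y_e(\alpha_e)^2\le\hat y_e(\alpha_e)$$

For $r'=(i,\alpha')$, the term for episode $e$ on the left of the standard bound is $\iota_e\big(y_e-\xi\hat y_e(\alpha_e)\big)-\pi_e\hat y_e(\alpha')$. Hence

$$\begin{aligned}
\sum_e\iota_ey_e&\le\sum_e\pi_e\hat y_e(\alpha')+\frac\ell\xi+\frac{3\xi}2\sum_\alpha\sum_e\hat y_e(\alpha)\\
&\le\sum_e\pi_e\bar y_e(\alpha')+\frac{2\ell}\xi+\frac32N(\xi n+\ell)\\
&\le\sum_e\pi_e\bar y_e(\alpha')+5\sqrt{Nn\ell}
\end{aligned}\tag{11}$$

The second line uses (7), and the third uses $N\ell\le n$.

Let $j^*$ and $w$ represent $\theta^*$ in this epoch. The pairs $(j^*,i')$ all produce the same distribution of trajectories. On a trajectory which does not overflow, the $w$-average of their values of $D$ is at least $R-\epsilon L$, by (3). On one which does, it is $\Lambda\ge R-(R-\Lambda)_+$. So, by (1) and (5),

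$$2\Lambda\sum_{i'}w_{i'}\bar y_e(j^*,i')\le\Lambda+V_e+\epsilon H+\Lambda/n\le U_e+\Lambda/n$$

Average (11) over $\alpha'=(j^*,i')$ with weights $w_{i'}$, and multiply by $2\Lambda$. By (6) and the absence of overflow, the result is

$$\sum_e\iota_e\big(\Lambda+C_e-\eta G_e(b_i)\big)\le\sum_e\pi_eU_e+\Lambda+10\Lambda\sqrt{Nn\ell}\tag{12}$$

By (6) again, $X_e=\pi_eU_e+\iota_e(R_e-C_e-\Lambda-\epsilon'H)$. When we add (8) to (12), the costs and the terms $\pi_eU_e$ cancel, leaving

$$R^{(i)}-\eta F_i(b_i)-\epsilon'Hn_i\le2\Lambda+3\Lambda\sqrt{n\ell}+10\Lambda\sqrt{Nn\ell}\le\beta\qquad∎$$

**Proof of Theorem 1.** Let $\Theta\subset K_0$ be the cube of max-norm radius $B/(2nH)$ about $\theta^*$. By (2) and the Lipschitz property, every $\theta\in\Theta$ has $g_\theta\le g^*+\epsilon'$. We show by induction on epochs that $\Theta\subset K$.

Fix $\theta\in\Theta$. If we cut because of an overflow at $b$, then by (6)

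$$G_e(\theta)\le R_e+\epsilon'L_e\le\Lambda<G_e(b)$$

If we cut because of (4), then by Lemma 2

$$F_i(\theta)\le R^{(i)}+\epsilon'T_i\le\eta F_i(b_i)+\epsilon'(Hn_i+T_i)+\beta<F_i(b_i)$$

In both cases the subgradient $s$ at the probe $b$ satisfies $s\cdot(\theta-b)<0$. So $s\neq0$, and the cut keeps all of $\Theta$.

By Lemma 1, each cut removes at least a fraction $4^{-k}/2$ of the volume of $K$. Since $\mathrm{vol}(K_0)/\mathrm{vol}(\Theta)=(4nHW/B)^k$, the number of epochs is at most

$$1+2\cdot4^kk\ln(4nHW/B)\;\le\;3\cdot4^kk\ell\;\equiv\;I$$

The last episode of each epoch has regret at most $\Lambda$. Just before that episode, there has been no overflow and (4) is false for every $i$. Since $\eta/(1-\eta)\le2\eta\le1$, Lemma 2 gives at that moment

$$R^{(i)}\le(1+2\eta)\epsilon'Hn_i+2\eta\epsilon'T_i+2\beta$$

Now sum over probes and epochs, and use (9). The total regret is at most

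$$(1+4\eta)(\epsilon Hn+B)+\Lambda\sqrt{n\ell}+I(\Lambda+2\cdot5^k\beta)\;\le\;(1+4\eta)\epsilon Hn+3\cdot5^kI\beta\tag{13}$$

The last term equals $1215\,k\,(34000\kappa/\eta)^{k/2}B\sqrt n\,\ell^{5/2}$. Since $\ell=O\big(k\ln\frac{\kappa nHW}{\eta\delta B}\big)$, and powers of $k$ can be absorbed into $C_0^{k/2}$, part (a) follows.

For part (b), let the agent toss a coin after each step, and declare the episode over with probability $1-\gamma$. The next episode starts wherever the trajectory happens to be. This episodic problem has the same $Q^*$ as the discounted one, with $B=H=1/(1-\gamma)$.

Put $\mu=(1-\gamma)T\ge1$. By Bernstein's inequality, with probability at least $1-\delta$ the first $T$ steps fall within the first

$$n=\Big\lceil1+\mu+\sqrt{2\mu\ln(1/\delta)}+\ln(1/\delta)\Big\rceil$$

episodes. Gaps are nonnegative, so part (a) with this $n$ bounds the regret of these steps. Since $\epsilon\le1$, we have $\epsilon Hn\le\epsilon T+O(B\sqrt\mu\ln(1/\delta))$. Also $\sqrt n=O(\sqrt{\mu\ln(1/\delta)})$ and $B\sqrt\mu=\sqrt{T/(1-\gamma)}$. Part (b) follows after enlarging $C_0$. ∎

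## 4 LOWER BOUNDS

The term $\epsilon T$ cannot be reduced. Take a chain of $T$ states leading to a cost-free absorbing state. At each state of the chain there are $A$ actions, all of which advance. One of them, chosen uniformly and independently, is free, and the rest cost $\epsilon$. The model $g_\theta\equiv0$ satisfies (2), and every agent has expected regret $(1-1/A)\epsilon T$.

The other term is governed by the following result.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\gamma\ge1/2$ and $W=3k/(1-\gamma)$. Consider any of these three classes of problems, each satisfying (2) with $\epsilon=0$:*

*(a) linear decoders which represent $Q^*$ exactly, with $A=\lfloor \exp((k-1)/324)\rfloor$;*

*(b) linear decoders with factor $\kappa$, with $A=\lfloor(\kappa/4)^{(k-1)/2}\rfloor$;*

*(c) general gap models with factor $\kappa$, with $A=\lfloor\kappa/2\rfloor^k$.*

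*If $A\ge16$ and $T\ge A/(1-\gamma)$, then every agent has expected regret at least $c_0\sqrt{AT/(1-\gamma)}$ on some problem in the class with costs in $[0,1]$.*

So, for large $k$ and $T$ and up to logarithms, the minimax regret for linear decoders is $(2\kappa)^{\Theta(k)}\sqrt{T/(1-\gamma)}$. For general gap models, the power $\kappa^{k/2}$ in Theorem 1 is exact.

*Proof.* We build MDPs $M_1,\dots,M_A$ which share one gap model. Put $h=1/(1-\gamma^2)$ and $\lambda=\gamma/(1+\gamma)\ge1/3$, and let $0<\Delta\le1/16$.

The decision states are pairs $(s,\sigma)$ with $s\in\{0,\dots,A\}$ and $\sigma\in\{0,1\}$. The start is $(0,0)$. The actions at $(s,\sigma)$ are the $a\in\{1,\dots,A\}$ with $a\ne s$. After choosing $a$, the agent pays $\sigma$ per step until it leaves, which happens with probability $1-\gamma$ on each step. Until then it sits in a waiting state $(s,\sigma,a)$, whose one action has the same cost, transitions, and features as the action just chosen.

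On leaving, the agent goes to a decision state $(s',\sigma')$. Here $s'=a$ with probability $\psi_{sa}/\lambda$, and $s'=0$ otherwise. Independently, $\sigma'=1$ with probability $\nu_{sa}$. The Bellman equation is $Q=h\sigma+\lambda E\,V(s',\sigma')$. Writing $Q=h(\sigma+q(s,a))$, it becomes

$$q(s,a)=\lambda\nu_{sa}+\psi_{sa}\min_{a'}q(a,a')+(\lambda-\psi_{sa})\min_{a'}q(0,a')\tag{14}$$

We will choose $\psi$ independently of $i$, and choose $\nu$ so that $M_i$ has two properties:

- $\nu_{sa}=1/2$ for $a\ne i$, and $|\nu_{si}-1/2|\le2\Delta$.
- If $s\ne i$ and $a\ne i$, then the gap of $a$ at $(s,\sigma)$ is at least $2h\Delta/27$.

For (a) we adapt the leaking complete graph of (Wang *et al.*, 2021). Let $d=k-1$. By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_A\in\{\pm d^{-1/2}\}^d$ whose pairwise inner products lie in $[-1/9,1/9]$. Put $v_0=0$ and $\psi_{sa}=v_s\cdot v_a+2/9\in[1/9,1/3]$. In $M_i$ we want

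$$q(s,a)=q_0-\Delta\,\psi_{sa}\,v_a\cdot v_i\qquad q_0=\gamma\Big(\frac12-\frac{2\Delta}9\Big)$$

Let $f(s)=\max_{a\neq s}\psi_{sa}\,v_a\cdot v_i$. The term $a=i$ is at least $1/9$, and every other term is at most $1/27$ in absolute value. So $f(s)=v_s\cdot v_i+2/9$ for $s\ne i$, while $|f(i)|\le1/27$. Substitution shows that (14) holds with

$$\nu_{sa}=\frac12\quad(a\ne i)\qquad\qquad\nu_{si}=\frac12-\frac{\Delta\psi_{si}}\lambda\Big(\frac{11}9-f(i)\Big)$$

The Bellman equation has a unique solution, so both properties follow. Moreover, $Q^*=\phi\cdot\theta^*$ for

$$\phi=\tfrac13\big(\sigma+q_0,\;\psi_{sa}v_a/\sqrt d\big)\qquad\theta^*=3h\big(1,\;-\Delta\sqrt d\,v_i\big)$$

and these satisfy $\|\phi\|_1\le1$ and $\|\theta^*\|_\infty\le W$.

For (b) and (c), take $\psi=0$, keep only the states with $s=0$, and put $\nu_{0a}=1/2-\Delta\mathbf 1\{a=i\}$. By (14), every action $a\ne i$ has gap $u=\lambda h\Delta$, so both properties hold. It remains to find a model whose gap at $\theta^*$ is zero for $i$ and lies in $[u/\kappa,u]$ for every other action.

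For (b), a volume argument gives $A$ points in the unit ball of $\mathbb R^{k-1}$ at mutual distance at least $2/\sqrt\kappa$. Lift them to unit vectors $v_a\in\mathbb R^k$. Take $\phi=v_a/\sqrt k$ and $\theta^*=-u\sqrt k\,v_i/2$. The modelled gap of $a$ is then $u\|v_a-v_i\|_2^2/4$, as required.

For (c), take a grid of $A$ cubes of side $2u/\kappa$ centered at the origin, with $\lfloor\kappa/2\rfloor$ cubes along each axis. Extend the outer cubes to infinity, so that the resulting boxes cover $\mathbb R^k$. Let the modelled gap of $a$ be the max-norm distance from $\theta$ to box $a$, and let it be zero at waiting states. The center of cube $i$ then serves as $\theta^*$.

The rest is the usual bandit argument (Auer *et al.*, 2002). Let $n=\lfloor(1-\gamma)T\rfloor\ge A$ and $\Delta=\sqrt{A/n}/16$. The waiting times are independent of the actions and of $i$. The median of a binomial is at least the integer part of its mean, so with probability at least $1/2$ the agent makes at least $n$ decisions by time $T$. Condition on any waiting times for which it does.

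Let $n_i$ count the choices of $i$ among the first $n$ decisions, and let $M_0$ be the MDP with $\nu\equiv1/2$. Over these decisions, the relative entropy of the history under $M_0$ with respect to the history under $M_i$ is at most $16\Delta^2E_0(n_i)$. Pinsker's and Jensen's inequalities give

$$\frac1A\sum_iE_i(n_i)\le\frac nA+n\Delta\sqrt{\frac{8n}A}\le\frac n4$$

Each visit to $s=i$ follows a choice of $i$. So at least $n-2n_i$ of the decisions have $s\ne i$ and $a\ne i$. The expected regret, averaged over $i$, is therefore at least

$$\frac12\cdot\frac n2\cdot\frac{2h\Delta}{27}=\frac{h\sqrt{An}}{864}$$

Since $h\ge1/(2(1-\gamma))$ and $n\ge(1-\gamma)T/2$, the theorem follows. ∎

Several ingredients of this paper have earlier sources. Modelling gaps in place of values goes back at least to (Murphy, 2003). For bandit problems with exactly linear gaps and arbitrary baselines, (Krishnamurthy *et al.*, 2018) obtain $\sqrt T$ regret polynomial in $k$; Theorem 2(a) rules out such a bound for MDPs. Convexity of the Bellman inequalities underlies approximate linear programming (Schweitzer and Seidmann, 1985), and our count of epochs is the standard volume argument for cutting planes. The bandit procedure in steps 1–3 combines the fixed-point construction of (Stoltz and Lugosi, 2005) with the implicit exploration estimates and concentration bound of (Neu, 2015). What these tools need here is the overshoot inequality (3) and the cancellation in Lemma 2, which together let an agent bound its own regret without estimating the value of any state.
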